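# Inconsistency and a Doubly Exponential Curse of Dimensionality for Adversarial Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial random forests (ARFs) learn a distribution by training a random forest to tell real rows from synthetic ones, treating the features as independent within each leaf, and repeating. They are known to be consistent under assumptions that force every feature to be split regularly. We show that this guarantee does not extend to the Gini splits with which they are grown. For a smooth positive density in six dimensions, with all features offered at each node, every round of the algorithm stays bounded away from the truth, even as the numbers of rounds, trees and leaves diverge. For a smooth density made of $d/2$ independent pairs, the first forest needs $\exp(\exp(\Omega(d)))$ samples, whereas a histogram needs $\exp(O(d))$. With the default of $\sqrt d$ candidate features per node, it needs $\exp(\exp(\Omega(d^{1/4})))$. When the number of trees and a positive tolerance are fixed, these bounds also hold for the forest that the algorithm returns. Finally, ARFs do not adapt to sparsity: any dependence confined to $s$ features costs $\exp(\Omega(d/s))$ samples.

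## 1 Introduction

Random forests (Breiman, 2001) can be applied to unlabeled data through a device due to Breiman. One resamples each column independently and trains a forest to distinguish the original rows from the resampled ones. The resulting *unsupervised random forest* is a standard tool for clustering (Shi and Horvath, 2006). Watson et al. (2023) turned it into a generative model, the *adversarial random forest*. New synthetic rows are drawn by resampling the columns independently within the leaves, a new forest is trained against them, and the loop continues until the two samples cannot be told apart. ARFs are used for density estimation, tabular data synthesis and imputation (Golchian et al., 2025).

We observe $n\ge3$ i.i.d. rows from a distribution $P$ on $[0,1]^d$. The algorithm depends on each column only through its ranks, so for continuous features we may take all marginals to be uniform. We do so throughout. We write $U$ for the uniform distribution on $[0,1]^d$, TV for total variation distance, and $m$ for the number of candidate features at a node (`mtry`).

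### 1.1 Consistency and Sample Complexity

Watson et al. (2023) proved that ARFs are consistent in fixed dimension, without a rate. Like Meinshausen (2006) and Wager and Athey (2018), they assume that each feature is split at each node with probability bounded below. Together with balanced splits, this makes the leaves shrink in every direction, whatever the classifier learns.

The Gini criterion comes with no such guarantee. In regression the assumption has been removed for large classes of models (Scornet et al., 2015), and greedy splits are known to adapt to sparsity (Syrgkanis and Zampetakis, 2020; Chi et al., 2022; Klusowski and Tian, 2024). One might expect more of ARFs, since each round is supposed to correct the previous one. We know of no result in either direction.

> *Are ARFs with Gini splits consistent, and does adapting the splits to the data relieve the curse of dimensionality?*

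### 1.2 Three Lower Bounds

The answer to both questions is no, even if the leaf weights and leaf marginals of the final model are known exactly.

**Theorem 1.1 (Informal).** *Suppose the trees are grown with balanced Gini splits.*

- *(Inconsistency) There is a smooth positive density on $[0,1]^6$ for which, when $m=d$, all rounds stay bounded away from $P$, although the subsample size and the numbers of trees, leaves and rounds grow polynomially in $n$. For every $m\geq3$, the first forest can be inconsistent, as can the algorithm with any fixed positive tolerance.*
- *(Doubly exponential sample complexity) There is a smooth positive density on $[0,1]^d$ for which the first forest has expected TV error at least $0.8$ unless $n\ge\exp(\exp(\Omega(d)))$ when $m=d$, and unless $n\ge\exp(\exp(\Omega(d^{1/4})))$ when $m=\lfloor\sqrt d\rfloor$. This holds for every leaf size and every number of trees.*
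- *(No adaptation to sparsity) If the dependence in $P$ is confined to $s$ features, the first forest captures almost none of it when $\log n=o(d/s)$. The same holds in every later round if leaf weights and marginals are exact or subsamples are small.*

The formal statements are Theorems 4.1, 6.1, 7.1 and 7.2.

### 1.3 Greedy Over-Refinement

Real and synthetic rows have the same marginals by construction. A group of features that is independent of the others therefore shows no signal until one of its members is split, and that first split has to occur by chance.

Once it occurs, the group does show signal, and for continuous features it can do so at every scale. The tree keeps refining this group until the signal falls below the sampling noise. In our example this reduces a node of $N$ rows to about $N^{1-c}$ rows. Only then can a second group be discovered. A path thus runs out of data after about $\log\log n$ groups, although it has depth of order $\log n$.

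The adversarial loop need not repair this. If each tree has modeled one group, the mixture of the trees again gives no signal leading from one group to another. The main technical step is to show that signal persists *within* a group, whatever thresholds the earlier trees chose. We prove this by isolating a Fourier coefficient that the mixture cannot cancel.

### 1.4 Comparisons with Supervised Forests

Biau et al. (2008) gave a classification problem on which a greedy forest is inconsistent. Blum et al. (2024) argued, and showed by simulation, that competing main effects can hide a pure interaction. Tan et al. (2024) proved $\exp(\Omega(d))$ lower bounds for greedy regression trees on Boolean functions without the merged-staircase property. Lemma 4.2 below adapts their technique of coupling a path to one grown with some features deleted.

The hard regression functions in that work are nongeneric. Here the algorithm removes the marginal signal itself, so every sparse dependence is hard. We also have to control a training distribution that changes from round to round. Finally, our doubly exponential bound makes greedy splits far worse than splits that ignore the data.

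## 2 Adversarial Random Forests

### 2.1 Trees and Generators

A *box* is a product of intervals. A tree $T$ partitions $[0,1]^d$ into boxes by axis-aligned splits, and we identify each node with its box. Its *generator* is

$$G_T=\sum_{\text{leaves }\ell}P(\ell)\bigotimes_{j=1}^d P_j(\,\cdot\mid\ell),$$

where $P_j(\cdot\mid\ell)$ is the law of feature $j$ given $\ell$. For a forest $F$ of $B$ trees, $G_F$ is the average of their generators. The *empirical generator* $\hat G_F$ is defined in the same way from the empirical distribution $\hat P$ of the $n$ real rows. The *trivial* forest has no splits, and its generator is $U$.

The algorithm runs on $\hat G_F$, but we evaluate a forest by $\mathrm{TV}(G_F,P)$. This is the error due to the partitions alone. It gives no credit for copying training rows and does not depend on how the leaf marginals are smoothed. Lemma 3.2 compares the two generators.

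### 2.2 Gini Trees

Fix $\gamma\in(0,1/5]$. Unless stated otherwise, $c,C>0$ denote constants that depend only on $\gamma$.

Each tree receives $a\le n$ real rows and $a$ synthetic rows, drawn with replacement. Consider a node containing both kinds. For a feature $j$ and threshold $t$, let $f_1(t)$, $f_0(t)$ and $f(t)$ be the fractions of its real rows, its synthetic rows and all its rows with $x_j\le t$. If a fraction $p$ of the rows is real, the decrease in Gini impurity is $2p^2(1-p)^2(f_1-f_0)^2/(f(1-f))$. We therefore define the *score* of $j$ as

$$\max_{t:\ \gamma\le f(t)\le1-\gamma}\ \frac{|f_1(t)-f_0(t)|}{\sqrt{f(t)(1-f(t))}},\tag{1}$$

with $\max\emptyset=-\infty$. Such a balance constraint is also assumed by Watson et al. (2023).

The node draws a uniformly random set of $m$ candidate features. It splits the candidate of highest score at the smallest maximizing threshold. Ties between features are broken by i.i.d. uniform priorities. A node is a leaf if it contains only one kind of row or if all candidates score $-\infty$. We allow any further stopping or pruning.

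A node with $N$ rows has at most $\gamma^{-1}\log N$ levels below it. In particular, the depth of the tree is at most

$$D:=\gamma^{-1}\log(2a).$$

### 2.3 The Adversarial Loop

Let $F_{-1}$ be trivial. In round $r=0,1,\dots$, draw $n$ i.i.d. synthetic rows from $\hat G_{F_{r-1}}$ and grow a forest $F_r$ of $B$ Gini trees. The same real rows are used in every round. Thus $F_0$ is the unsupervised random forest. In the *oracle loop*, synthetic rows are drawn from $G_{F_{r-1}}$ instead.

The forest $F_r$ classifies a point by a function of the $B$ leaves containing it. Its *accuracy* is its probability of being right on a fresh point drawn from $P$ or $G_{F_{r-1}}$ with equal probability. Given a tolerance $\delta$, the algorithm returns $F_0$ if its accuracy is at most $1/2+\delta$. Otherwise it returns $F_{r-1}$ for the first $r$ at which the accuracy of $F_r$ is at most $1/2+\delta$.

Implementations estimate the accuracy out of bag. Our statements about when the loop stops refer to the exact accuracy, and no other statement depends on it.

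## 3 Properties of the Generator

The first lemma says that certain marginals are reproduced exactly by every forest, good or bad.

**Lemma 3.1.** *Suppose the features form groups that are independent under $P$, and let $V$ contain at most one feature from each group. For every forest $F$, the marginal of $G_F$ on $V$ is uniform.*

*Proof.* Conditioning on a box preserves independence of the groups. Hence $\bigotimes_{j\in V}P_j(\cdot\mid\ell)$ is the joint law of the features in $V$ given $\ell$. Averaging with weights $P(\ell)$ gives their law under $P$, which is uniform. ∎

For probability measures $\mu,\nu$, define the metric

$$\rho(\mu,\nu)=\sup_{\text{boxes }A}\big|\sqrt{\mu(A)}-\sqrt{\nu(A)}\big|.$$

Let $\mu_k$ be the empirical measure of $k\le n$ i.i.d. draws from $\mu$. The Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) say that each of $\sup_A(\mu-\mu_k)(A)/\sqrt{\mu(A)}$ and $\sup_A(\mu_k-\mu)(A)/\sqrt{\mu_k(A)}$ exceeds $t$ with probability at most $4(2k+1)^{2d}e^{-kt^2/4}$. Consequently,

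$$\rho(\mu_k,\mu)\le C\sqrt{d\log n/k}\qquad\text{with probability at least }1-n^{-2d}.\tag{2}$$

We will also use an elementary bound. If $A\subset\mathcal C$, both measures charge $\mathcal C$, and they differ by at most $e$ on $A$ and on $\mathcal C$, then

$$|\nu(A\mid\mathcal C)-\mu(A\mid\mathcal C)|\le 2e/\mu(\mathcal C).\tag{3}$$

**Lemma 3.2.** *If each tree of $F$ has at most $N$ leaves, there is a coupling of $\hat Z\sim\hat G_F$ and $Z\sim G_F$ with $\mathbb E|\hat Z_j-Z_j|\le8\sqrt N\rho(\hat P,P)$ for every $j$.*

This bound holds for all forests at once, which lets us handle the reuse of the real rows.

**Lemma 3.3.** *Fix a round $r$ and $b$ of its trees. Let $X\sim P$ be an independent query point and put $\eta=(\log n/n)^{1/4}$. The rows given to these trees can be coupled to $ab$ real and $ab$ synthetic "oracle rows" with the following properties.*

1. *The real oracle rows are i.i.d. from $P$. Given these and all earlier rounds, the synthetic oracle rows are i.i.d. from $G_{F_{r-1}}$. All are independent of $X$ and of the candidates and priorities of round $r$.*
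2. *Except with probability $C(dab)^2\eta$, each row is within $\eta$ of its oracle row in every coordinate, and replacing the rows by the oracle rows preserves the order of every column, including the entry of $X$.*

Both lemmas are proved in Appendix A.

## 4 ARFs and Sparse Dependence

In this section $S$ is a set of $s$ features with an arbitrary joint law $P_S$. The other features are independent of each other and of $S$. Let $\tau$ be the TV distance between $P_S$ and the product of its marginals. A Gaussian vector with one correlated pair is an example, after transforming the marginals.

**Theorem 4.1.** *For all $m$, $B$, $a$ and every round $r$,*

$$\mathbb E\,\mathrm{TV}(G_{F_r},P)\ \ge\ \tau-\frac{sD}{d-s+1}-\epsilon_r.$$

*Here $\epsilon_r=0$ if $r=0$ or the oracle loop is used, and $\epsilon_r=Cd^2a^2(\log n/n)^{1/4}$ otherwise. For $\delta>0$, the algorithm stops after round $0$ with probability at least $1-BsD/(2\delta(d-s+1))$.*

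The trivial forest has error exactly $\tau$, so nothing is gained while $\log n=o(d/s)$ and $\epsilon_r\to0$. The latter holds in every round if, for example, $a\le n^{1/10}$ and $n\ge d^{50}$.

**Lemma 4.2.** *Form an array from the $2a$ rows of a tree and a query point $X$. Suppose that, for each $j\in S$, the columns in $V_j=\{j\}\cup S^c$ are exchangeable. Then the path of $X$ splits on $S$ with probability at most $sD/(d-s+1)$.*

*Proof.* We may assume that the tree is not pruned or stopped early. For each $j\in S$, grow a second tree with the same rows, candidate sets and priorities, but ignore all candidates outside $V_j$. This construction is symmetric in the features of $V_j$. Its query path has at most $D$ splits, so it uses $j$ with probability at most $D/|V_j|$.

Suppose that the first split on $S$ along the original path uses $j$. Up to and including that node, every winning feature lies in $V_j$. By (1), a score depends only on its own column and the labels, so these features still win when the others are ignored. The second path therefore uses $j$. A union bound over $j$ finishes the proof. ∎

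*Proof of Theorem 4.1.* Let $w(F)$ be the probability that the path of $X\sim P$ in a uniformly chosen tree of $F$ splits on $S$.

*Step 1: Reduction to paths.* A leaf whose path avoids $S$ generates uniform features on $S$. Hence the marginal of $G_F$ on $S$ is within $w(F)$ of uniform, and $\mathrm{TV}(G_F,P)\ge\tau-w(F)$.

*Step 2: Exchangeability.* In round $0$, each synthetic column is resampled independently from its own real column. The columns in $V_j$ are therefore exchangeable. In the oracle loop, Lemma 3.1 shows that the synthetic entries in $V_j$ are i.i.d. uniform given the real rows and all earlier rounds, so the same is true. Resampling whole rows preserves exchangeability.

In the remaining case, the same reasoning applies to the oracle rows of Lemma 3.3 with $b=1$. The features along the unpruned query path depend on the data only through the order of each column. They are therefore unchanged except with probability $\epsilon_r$. In all cases, Lemma 4.2 gives $\mathbb Ew(F_r)\le sD/(d-s+1)+\epsilon_r$.

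*Step 3: Stopping.* Couple points from $P$ and $U$ so that they agree outside $S$. They fall in the same $B$ leaves of $F_0$ except with probability $Bw(F_0)$. The accuracy is thus at most $1/2+Bw(F_0)/2$, and Markov's inequality applies. ∎

## 5 Gini Trees and Independent Pairs

For the rest of the paper, $d=2K$, and $P$ is the law of $K$ independent pairs of features, each with density

$$\psi(u,v)=1+\theta\cos(2\pi(u-v)),\qquad 0<\theta\le\theta_0.\tag{4}$$

Here $\theta_0\le1/2$ is a small constant depending only on $\gamma$. Let $\phi_b(x)=\cos(2\pi(x_{2b-1}-x_{2b}))$. This function has mean $\theta/2$ under $P$, mean $0$ under $U$, and variance at most $1/2$ under both.

The two features in a pair are *partners*. A path *opens* a pair when it first splits on one of them. Let $k(T)$ be the expected number of pairs opened by the path of $X\sim P$ in $T$, and let $k(F)$ be its average over a forest. Since $\psi=1+O(\theta)$,

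$$\text{on each leaf, the density of }G_T\text{ is a product of one factor }1+O(\theta)\text{ per opened pair.}\tag{5}$$

### 5.1 Reduction to the Number of Opened Pairs

**Lemma 5.1.** *Let $\iota=\int\psi\log\psi$, so that $0<\iota\le\theta^2/2$ and $\mathrm{KL}(P\|U)=K\iota$. Every forest satisfies $\mathrm{KL}(G_F\|U)\le k(F)\iota$.*

*Proof.* By convexity it suffices to consider one tree. The chain rule gives

$$\mathrm{KL}(G_T\|U)=\sum_\ell P(\ell)\Big[\log\frac{P(\ell)}{U(\ell)}+\sum_j\mathrm{KL}\big(P_j(\cdot\mid\ell)\,\|\,U_j(\cdot\mid\ell)\big)\Big].$$

The bracket is a sum over pairs, in which unopened pairs contribute zero. The two marginal divergences of an opened pair $b$ sum to at most its joint divergence, because the reference measure is a product. Its contribution is therefore at most $\mathbb E[\log\psi(X_{2b-1},X_{2b})\mid X\in\ell]$. It follows that

$$\mathrm{KL}(G_T\|U)\le\sum_b\mathbb E\big[\mathbf 1\{b\text{ is opened}\}\log\psi(X_{2b-1},X_{2b})\big].$$

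Whether $b$ is opened depends only on the coordinates outside $b$, so each expectation factorizes. ∎

### 5.2 Persistence of Signal

Let $Q=G_F$. A node is *$\sigma$-accurate* if it contains both kinds of rows and, for every feature, $f_1$ and $f_0$ are uniformly within $\sigma$ of the conditional distribution functions given the node under $P$ and $Q$, respectively.

A forest is *separated* if each tree splits in at most one pair and no pair is used by more than $3/4$ of the trees. The trivial forest is separated.

**Lemma 5.2.** *There are constants $c_1,C_1>0$, depending only on $\gamma$, with the following property. Let $F$ be separated, with $M$ splits in total. Let $\mathcal C$ be a node of a Gini tree such that $\mathcal C$ and its ancestors are $\sigma$-accurate, with $\sigma\le\gamma/4$. Suppose that $F$ is trivial, or that the path to $\mathcal C$ has opened at most one pair.*

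1. *A split of $\mathcal C$ multiplies the length of the side it cuts by at most $1-\gamma/2$.*
2. *Suppose that the partner of feature $j$ has been split above $\mathcal C$, and that the side $I$ of $\mathcal C$ along $j$ satisfies*
$$\theta|I|^2>C_1(M+1)^3\sigma.\tag{6}$$
*Then the score of $j$ is at least $c_1\theta|I|^2/(M+1)^3$, and it exceeds the score of every feature in an unopened pair.*

*Proof.* See Appendix B. ∎

We call a feature satisfying the hypotheses of part 2 *dominant*. A node cannot open a pair if one of its candidates is dominant.

## 6 A Doubly Exponential Lower Bound

**Theorem 6.1.** *Let $d\ge C$ and $\theta^2=320/d$. Define*

$$\kappa=\begin{cases}C\log(d\log n)&\text{if }m=d,\\ C(d/m)\log^2(d\log n)&\text{if }m<d.\end{cases}$$

*For all $a$ and $B$, and for any stopping or pruning of the trees,*

$$\mathbb E\,\mathrm{TV}(G_{F_0},P)\ge0.9-9\sqrt{\kappa/d}.$$

*For $\delta>0$, the algorithm stops after round $0$ with probability at least $1-20B\kappa/(\delta^2d)$.*

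An expected error below $0.8$ therefore requires $\log n\ge e^{cd}/d$ when $m=d$, and $\log n\ge e^{c\sqrt m}/d$ in general. For fixed $B$ and $\delta>0$, the same holds for the returned forest, with $c$ depending also on $B$ and $\delta$. The theorem rests on the following count.

**Proposition 6.2.** *Let $0<\theta\le\theta_0$ and $\Lambda=\log(\theta^{-1}d\log n)$. For every fixed $x$, the expected number of pairs opened by its path in a tree of $F_0$ is at most $C\Lambda$ if $m=d$, and at most $C(d/m)\Lambda^2$ otherwise.*

*Proof.* We may assume that the tree is not pruned or stopped early.

*Step 1: The noise level of a node.* Let $\tilde P$ and $\tilde Q$ be the empirical measures of the tree's real and synthetic rows. For numbers in $[0,1]$, we have $|\prod p_j-\prod q_j|\le\sum|p_j-q_j|$. Applying this to square roots gives $\rho(\hat G_{F_{-1}},U)\le d\,\rho(\hat P,P)$. Four applications of (2) now show that, with probability at least $1-4n^{-2d}$,

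$$\rho(\tilde P,P),\ \rho(\tilde Q,U)\le\varepsilon:=C\sqrt{d^3\log n/a}.\tag{7}$$

Assume (7), and define

$$\sigma(\mathcal C)=\frac{6\varepsilon}{\sqrt{\min\{P(\mathcal C),U(\mathcal C)\}}}.$$

This is nondecreasing along a path. If $\sigma(\mathcal C)\le1$ and $\mu\in\{P,U\}$, the empirical counterpart of $\mu$ differs from it by at most $3\varepsilon\sqrt{\mu(\mathcal C)}$ on sub-boxes of $\mathcal C$. By (3), the node is $\sigma(\mathcal C)$-accurate.

Call a node *large* if $\sigma(\mathcal C)\le\sigma_0:=(\theta/C_2)^2$. We choose $C_2\geq 2C_1$ so that $\sigma_0\le\gamma/4$. At large nodes, Lemma 5.2 applies with $M=0$ and $\sigma=\sigma(\mathcal C)$.

*Step 2: A pair with no dominant feature has small mass.* Call an opened pair *spent* at a large node if neither of its features is dominant. One of its features has been split, so the side $I$ of the other satisfies $|I|^2\le C_1\sigma/\theta<1$. That feature must then have been split too, and the same bound holds for both sides. The rectangle of a spent pair thus has area at most $C_1\sigma/\theta$. Under both $P$ and $U$, its probability is at most

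$$2C_1\sigma/\theta\le\sqrt\sigma.\tag{8}$$

*Step 3: Few pairs are unspent when a new one is opened.* Put $A=0$ if $m=d$, and $A=(d/m)\log(dD)$ otherwise. The dominant features of a large node are determined before its candidates are drawn. If there are more than $A$ of them, the candidates miss them all with probability at most $1/(dD)$. This probability is zero when $m=d$, and otherwise at most $(1-m/d)^A$.

Hence, except with probability $1/d$, every large node on the path that opens a pair has at most $A$ opened pairs that are not spent. Assume this event.

*Step 4: Counting at large nodes.* Let $y(\mathcal C)=\log(1/\sigma(\mathcal C))$. At large nodes $1\le y\le\log n$. Group these nodes into epochs according to the interval $[2^i,2^{i+1})$ containing $y$. There are at most $1+\log_2\log n$ epochs.

Let $\mathcal C'$ and $\mathcal C''$ be the first and last nodes of an epoch that open a pair. Among the pairs opened in this epoch above $\mathcal C''$, let $q$ be the number that are spent at $\mathcal C''$. Their rectangles at $\mathcal C'$ are the full square. Both $P$ and $U$ are products over pairs, so (8) gives $\mu(\mathcal C'')\le\mu(\mathcal C')\sigma(\mathcal C'')^{q/2}$ for $\mu\in\{P,U\}$. Taking logarithms,

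$$y(\mathcal C'')\le y(\mathcal C')-\tfrac q4\,y(\mathcal C'').$$

Since $y(\mathcal C')<2y(\mathcal C'')$, we get $q\le3$. Each epoch therefore opens at most $A+4$ pairs, and the total number opened at large nodes is

$$k\le(A+4)(1+\log_2\log n).$$

*Step 5: Counting at the remaining nodes.* Let $\mathcal C$ be the first node on the path that is not large, if there is one. Then $\min\{P(\mathcal C),U(\mathcal C)\}<36\varepsilon^2/\sigma_0^2$. The two masses differ by a factor of at most $2^k$. By (7), the node holds at most $C2^ka\varepsilon^2/\sigma_0^2\le C2^kd^3\theta^{-4}\log n$ rows. At most $C(k+\Lambda)$ further splits are possible.

The excluded events contribute at most $K(4n^{-2d}+1/d)\le C$ to the expectation. Since $\log(dD)\le C\Lambda$, the claim follows. ∎

*Proof of Theorem 6.1.* Proposition 6.2 gives $\mathbb Ek(F_0)\le\kappa$. By Chebyshev's inequality, the test $\sum_b\phi_b\ge K\theta/4$ errs with probability at most $8/(K\theta^2)=0.05$ under each of $P$ and $U$. Thus $\mathrm{TV}(P,U)\ge0.9$. On the other hand, Lemma 5.1 and Pinsker's inequality give

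$$\mathrm{TV}(G_{F_0},U)\le\tfrac\theta2\sqrt{k(F_0)}\le9\sqrt{k(F_0)/d}.$$

The triangle inequality and Jensen's inequality prove the first claim.

For the second, let $T^*$ be the tree that passes a point through all $B$ trees in turn. Its leaves determine the prediction of the forest, and $k(T^*)\le Bk(F_0)$. Since $P$ and $G_{T^*}$ give these leaves the same weights, the accuracy is at most

$$\tfrac12+\tfrac12\mathrm{TV}(G_{T^*},U)\le\tfrac12+\tfrac\theta4\sqrt{Bk(F_0)}.$$

By Markov's inequality, this exceeds $1/2+\delta$ with probability at most $\theta^2B\kappa/(16\delta^2)=20B\kappa/(\delta^2d)$. ∎

**Remark 6.3.** Splits that ignore the data do much better. On a square of side $h$, the function $\psi$ varies by at most $4\pi\theta h$. Bounding KL by $\chi^2$ in each square, the divergence from $P$ to its histogram on a grid of side $h$ is at most $K(8\pi\theta h)^2=O(h^2)$. The same bound holds for the generator of the grid, since the product of the marginals is the closest product distribution in this divergence. Estimating the cell weights costs at most $\sqrt{h^{-d}/n}$ in expected TV distance. A histogram therefore reaches any fixed accuracy with $\exp(O(d))$ samples.

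## 7 Inconsistency in Fixed Dimension

We now fix $d$ and $\theta$, allow constants to depend on them, and let $n\to\infty$. We assume that no node with fewer than $2a/L$ rows is split, where $L=L_n\ge1$ may diverge. A tree then has at most $L/\gamma$ leaves.

### 7.1 The First Forest

**Theorem 7.1.** *Let $d\ge4$ and $3\le m\le d$, and suppose $L^5\log n/a\to0$. For any number of trees,*

$$\liminf_{n\to\infty}\mathbb E\,\mathrm{TV}(G_{F_0},P)>0.$$

*If $\theta\le4\delta/\sqrt K$, the algorithm returns $F_0$.*

*Proof.* We may assume that there is no other stopping or pruning, since we will only need an upper bound on $k(F_0)$.

*Step 1: Dominance.* Consider one tree and assume (7). Every node that is split has mass at least $c/L$ under both $P$ and $U$. Its sides have length at least $c/L$, and $\sigma\le C\varepsilon\sqrt L=o(L^{-2})$. For large $n$, every feature whose partner has been split is therefore dominant.

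*Step 2: One pair may never be opened.* Follow a query path until it has opened $K-1$ pairs, if it ever does. From then on, as long as an opened pair has an unsplit feature, require the candidates to include the first such feature. Each requirement is met with conditional probability at least $1/d$.

That feature is dominant, and its score is at least $c_1\theta$. A feature with side $I$ has score at most $C(|I|+\sigma)$, because $\psi$ is Lipschitz and bounded below. Hence the winner lies in an opened pair and has a side of length at least $c$. By Lemma 5.2(1), this can happen at most a constant number $N_0$ of times.

With probability at least $d^{-N_0}$, the path therefore ends, or splits all $d-2$ features of the opened pairs, before opening the last pair. In the second case those features remain dominant. Since $m\ge3$, one of them is always a candidate, and the last pair is never opened. We conclude that $\mathbb Ek(F_0)\le K-d^{-N_0}+o(1)$.

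*Step 3: Completing the proof.* By (5), the densities of $P$ and $G_{F_0}$ lie in a fixed compact subset of $(0,\infty)$, on which $z\log z$ is Lipschitz. Lemma 5.1 gives

$$C\,\mathrm{TV}(G_{F_0},P)\ge\mathrm{KL}(P\|U)-\mathrm{KL}(G_{F_0}\|U)\ge(K-k(F_0))\iota.$$

This proves the first claim. For the second, Pinsker's inequality bounds the accuracy of any classifier in round $0$ by $1/2+\theta\sqrt K/4$. ∎

### 7.2 All Rounds

In Theorem 7.1 the loop stops because of its tolerance. The next result holds whichever round is returned.

**Theorem 7.2.** *Let $d\ge6$ and $m=d$. Run $R$ rounds, and suppose that*

$$\frac{B^6L^{12}\log n}{a}\to0,\qquad R(aB)^2\Big(\frac{\log n}n\Big)^{1/4}\to0,\qquad Re^{-B/288}\to0.\tag{9}$$

*With probability tending to one, simultaneously for all $0\le r<R$,*

$$\mathrm{TV}(G_{F_r},P)\ge\theta^2/8\qquad\text{and}\qquad\int\phi_1\phi_2\,d\hat G_{F_r}=o(1),$$

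*whereas $\int\phi_1\phi_2\,dP=\theta^2/4$. In particular, the law of the synthetic rows does not converge weakly to $P$.*

Condition (9) holds for $a=\lfloor n^{1/10}\rfloor$ and $B=L=R=\lfloor n^{1/200}\rfloor$.

*Proof.* We show by induction that all the forests are separated. Suppose that $F_{r-1}$ is separated, and let $Q=G_{F_{r-1}}$. Apply Lemma 3.3 to all $B$ trees of round $r$, and assume the event in its second part.

*Step 1: The roots spread over the pairs.* Fix a feature $j$, and let $V$ consist of $j$ and one feature from each other pair. By Lemma 3.1, all entries of the oracle rows in the columns $V$ are i.i.d. uniform. The events that $j$ has the best root score within $V$, with ties broken by priority, are therefore independent across trees. Each has probability $1/K\le1/3$.

A root can split on $j$ only if this event occurs. By Hoeffding's inequality, except with probability $de^{-B/288}$, no feature is the root feature of more than $3B/8$ trees. No pair then receives more than $3/4$ of the roots.

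*Step 2: The samples are accurate.* Apply (2) to the oracle rows of each tree. Since $P$ and $Q$ have uniform marginals, moving every face of a box by $\eta$ changes its mass by at most $2d\eta$. Moreover, (9) gives $\eta\le a^{-1/2}$ for large $n$. Except with probability $2Bn^{-2d}$, the real and synthetic empirical measures of every tree are thus within $C\sqrt{\log n/a}$ of $P$ and $Q$, uniformly over boxes.

*Step 3: Each tree stays in the pair of its root.* Consider a node that is split and whose path has opened at most one pair. By (4) and (5), its masses under $P$ and $Q$ are both $1+O(\theta)$ times its volume. It holds at least $2a/L$ rows, so these masses and all its sides are at least $c/L$. By (3), it is $\sigma$-accurate with $\sigma=CL\sqrt{\log n/a}$, as are its ancestors.

The forest $F_{r-1}$ has $M\le BL/\gamma$ splits. By (9),

$$(M+1)^3\sigma\le CB^3L^4\sqrt{\log n/a}=o(L^{-2}).$$

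If the node is not the root, the partner of the root feature therefore satisfies (6). It is a candidate because $m=d$, so no new pair is opened. Induction on depth shows that the whole tree lies in one pair. With Step 1, this proves that $F_r$ is separated.

*Step 4: Completing the proof.* By (9), the failure probabilities summed over all rounds tend to zero. Under the generator of a tree that uses one pair, at least one of the first two pairs is uniform and independent of all other features. Hence $\int\phi_1\phi_2\,dG_{F_r}=0$. Since $|\phi_1\phi_2|\le1$, the TV bound follows. The function $\phi_1\phi_2$ is Lipschitz, so Lemma 3.2 and (2) give $|\int\phi_1\phi_2\,d\hat G_{F_r}|\le C\sqrt{L\log n/n}=o(1)$, uniformly in $r$. ∎

**Remark 7.3.** These results do not contradict Watson et al. (2023). The density is bounded above and below, the splits are balanced, and the subsample size and number of leaves can diverge while being $o(n)$, as they require. However, their lower bound on the probability of splitting each feature fails for Gini splits on this density.

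## 8 Discussion

The Gini criterion rewards a split for distinguishing real rows from synthetic ones, while the generator needs splits that remove dependence. We have shown that the gap between these goals can cause inconsistency, a doubly exponential sample requirement, and a failure to exploit sparsity. Our arguments do not apply to criteria that score a feature by its dependence with the other columns, such as those used for cutset networks (Rahman et al., 2014).

Several cases remain open. When a tree opens more than one pair, its generator can create marginal signal across pairs. For this reason, Theorem 7.2 is proved only for $m=d$, and Theorem 6.1 says nothing about later rounds if the loop is forced to continue. The inconsistency theorems require large leaves, although the two sample complexity bounds do not. Theorem 4.1 does not cover later rounds with both empirical marginals and full bootstrap samples. Finally, we have not proved an upper bound matching Theorem 6.1.

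## Appendix A: Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2.* Put $\varepsilon=\rho(\hat P,P)$. We may assume that $\varepsilon\sqrt N\le1$, and we use the same tree for both draws. On sub-boxes of a leaf $\ell$, the measures $\hat P$ and $P$ differ by at most $e_\ell=2\varepsilon\sqrt{P(\ell)}+\varepsilon^2$. By Cauchy–Schwarz, $\sum_\ell e_\ell\le3\varepsilon\sqrt N$.

Choose the two leaves by a maximal coupling. They differ with probability at most $\frac12\sum_\ell e_\ell$. They both equal $\ell$ with probability at most $P(\ell)$, and in that case we couple each coordinate independently through its quantile function. The expected difference in a coordinate is then at most the uniform distance between the two distribution functions, which is at most $2e_\ell/P(\ell)$ by (3). In total, $\mathbb E|\hat Z_j-Z_j|\le\frac52\sum_\ell e_\ell\le8\varepsilon\sqrt N$. ∎

*Proof of Lemma 3.3.* Put $N=ab$. If $N>n$ the probability bound is vacuous, so assume $N\le n$.

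Given the real rows and the earlier rounds, couple each of the $n$ synthetic rows independently to a draw from $G_{F_{r-1}}$, using Lemma 3.2. For each kind of row, couple the $N$ indices drawn by the trees to $N$ indices drawn without replacement. The two lists agree except with probability $N^2/n$. Define the oracle rows to be the real rows, and the coupled draws, at these distinct indices. This gives part 1.

Each tree has at most $2a$ leaves. On the event (2) for $\hat P$, each synthetic entry therefore moves by at most $C\sqrt{ad}\,\eta^2$ in expectation. By Markov's inequality, all $Nd$ entries move by less than $\eta/2$, except with probability $CNd\sqrt{ad}\,\eta$.

By Lemma 3.1, the $2N$ oracle entries in any one column, together with the entry of $X$, are i.i.d. uniform. In every column they are pairwise at least $\eta$ apart, except with total probability $d(2N+1)^2\eta$. When both events hold, no order changes. The failure probabilities sum to at most $C(dN)^2\eta$. ∎

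## Appendix B: Proof of Lemma 5.2

For a given feature, let $H_1$ and $H_0$ be its distribution functions given $\mathcal C$ under $P$ and $Q$. All constants implicit in $O(\theta)$ are absolute.

*Step 1: Unopened pairs have no signal.* For a feature in an unopened pair, $H_1$ is uniform. So is $H_0$ if $F$ is trivial or $\mathcal C$ is the root.

Otherwise $\mathcal C$ constrains a single pair $b$. Consider a tree $T$ of $F$. If $T$ uses $b$, then under $G_T$ our feature is uniform and independent of all the others. If it does not, then the pair $b$ is independent of all other features under $G_T$, and our feature is uniform by Lemma 3.1. In both cases the feature is uniform given $\mathcal C$. Thus $H_0=H_1$, and the score is at most

$$2\sigma/\sqrt{\gamma(1-\gamma)}\le3\sigma/\sqrt\gamma.\tag{10}$$

*Step 2: Admissible thresholds.* Now let $j$ belong to an opened pair. Let $I$ be its side and $J$ the side of its partner. Under either hypothesis on $\mathcal C$, the functions $H_1$ and $H_0$ are obtained by conditioning only on the rectangle $I\times J$.

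For $u\in I$, let $p(u)$ and $q(u)$ be the densities of the pair under $P$ and $Q$, integrated over $J$ in the second coordinate. By (4) and (5), both equal $|J|(1+O(\theta))$. For small $\theta_0$, both $H_1$ and $H_0$ are therefore within $\gamma/4$ of the uniform distribution function on $I$, and $f$ is within $\gamma/2$ of it. By Step 1, this also holds for features in unopened pairs.

Any admissible threshold thus has relative position in $[\gamma/2,1-\gamma/2]$, which proves part 1. Since $1/3-\gamma/2\ge\gamma$, every threshold in the middle third of $I$ is admissible. Under the hypothesis of part 2, applying part 1 to an ancestor gives $|J|\le1-\gamma/2$.

*Step 3: A coefficient that cannot be canceled.* The middle third of $I$ contains an open interval $I'$ of length $|I|/(3(M+1))$ that contains no threshold of $F$. Put $\hat g=\int_0^1g(v)e^{-2\pi iv}\,dv$ for a function $g$ on $[0,1]$. Then

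$$\int_0^1g(v)\psi(u,v)\,dv=\int_0^1g+\theta\,\mathrm{Re}\big(\hat g\,e^{2\pi iu}\big).\tag{11}$$

The function $p$ has this form with $g=\mathbf 1_J$, for which

$$z:=|\hat{\mathbf 1}_J|=\frac{\sin(\pi|J|)}\pi\ge|J|(1-|J|)\ge\frac{\gamma|J|}2.$$

We claim that on $I'$, the function $q$ is the average over the trees $T$ of functions (11) with $g=g_T$. If $T$ does not use this pair, its contribution is $|J|$. We take $g_T\equiv|J|$, so that $\hat g_T=0$.

If $T$ uses the pair, every $u\in I'$ meets the same leaves $\ell$, and their second sides $J_\ell$ partition $[0,1]$. Writing $j'$ for the partner of $j$, the contribution of $T$ is

$$\sum_\ell P_{j'}(J\mid\ell)\int_{J_\ell}\psi(u,v)\,dv.$$

We take $g_T=\sum_\ell P_{j'}(J\mid\ell)\mathbf 1_{J_\ell}$, which proves the claim. Here $0\le g_T\le1$. Since $P_{j'}(J\mid\ell)=(1+O(\theta))|J\cap J_\ell|/|J_\ell|$, we also have $\int g_T=|J|(1+O(\theta))$.

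Among functions with values in $[0,1]$ and integral $x$, the integral against a shifted cosine is largest for the indicator of the arc of length $x$ centered at its peak. Therefore

$$|\hat g_T|\le\frac1\pi\sin\Big(\pi\int g_T\Big)\le z+O(\theta)|J|.$$

At most $3/4$ of the trees use this pair. The normalizing constants of $p$ and $q$ on $I$ are both $|I||J|(1+O(\theta))$. On $I'$, the difference $h=H_1-H_0$ thus satisfies $h'(u)=\alpha+\mathrm{Re}(\beta e^{2\pi iu})$ for some real $\alpha$ and complex $\beta$ with

$$|\beta|\ge\frac\theta{|I||J|}\Big(\frac z4-O(\theta)|J|\Big)\ge\frac{\gamma\theta}{16|I|},$$

provided $\theta_0$ is small enough.

*Step 4: From the coefficient to a score.* Let $t_0<t_1<t_2<t_3$ be equally spaced points spanning the closure of $I'$, with spacing $\lambda=|I'|/3\le1/9$. For $l=1,2$,

$$h(t_{l+1})-2h(t_l)+h(t_{l-1})=-4\sin^2(\pi\lambda)\,\mathrm{Re}\Big(\frac{\beta e^{2\pi it_l}}{2\pi i}\Big).$$

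For every $\omega$, we have $|\cos\omega|+|\cos(\omega+2\pi\lambda)|\ge\sin(2\pi\lambda)\ge4\lambda$. Also $\sin(\pi\lambda)\ge2\lambda$. One of the two second differences therefore has absolute value at least $16|\beta|\lambda^3/\pi$, and so

$$\max_{0\le l\le3}|h(t_l)|\ge|\beta|\lambda^3\ge\frac{c_1\theta|I|^2}{(M+1)^3},\qquad c_1=\frac{\gamma}{16\cdot9^3}.$$

These four thresholds are admissible, and the denominator in (1) is at most $1/2$. The score of $j$ is thus at least $2\big(c_1\theta|I|^2/(M+1)^3-2\sigma\big)$. Set $C_1=4/(c_1\sqrt\gamma)$. Under (6), the score is then at least $c_1\theta|I|^2/(M+1)^3>4\sigma/\sqrt\gamma$, which exceeds (10). ∎
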